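# Worst-case memory of randomized discrete-time signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann obtained a Gaussian state-affine reservoir by randomly projecting a discrete-time signature system. They proposed that its dimension $k$ can be logarithmic in the dimension $N$ of that system. We determine how far this holds for uniform approximation, with scalar inputs in a fixed interval and a contractive state equation of fixed polynomial degree.

With linear readouts it fails. Recalling the single input at lag $l$ takes $k=e^{hl}l^{O(1)}=N^{\gamma+o(1)}$ states. Here $h>0$ is the value of an optimal design problem, and $\gamma\to1$ as the variance of the recurrent weights tends to zero. More generally, we bound the best error for each individual fading memory filter from both sides. At fixed variance, the bounds agree up to a power of $\log k$.

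With polynomial readouts of unrestricted degree the proposal holds. The same reservoir determines its last $ck$ inputs up to an exponentially small error, so $k=O(\log N)$ suffices, and this order is optimal. The results hold with high probability over the reservoir.

**Index Terms.** Reservoir computing, state-affine system, randomized signature, Johnson–Lindenstrauss Lemma, lower bounds, optimal design, Volterra series.

## I. Introduction

A model of an input/output system has to retain past inputs and combine them into an output. In *reservoir computing* the first job is given to a recurrent system drawn at random, and only a readout of its state is trained [2], [3]. A basic question is how many random states a given task requires.

The paper [1] approaches this question through *state-affine systems (SAS)*, whose universality was proved in [4]. It realizes all Volterra series of degree $p$ and lag $l$ as linear readouts of one *signature state-affine system (SigSAS)* of dimension $N=(p+1)^{l+1}$. A Johnson–Lindenstrauss (JL) projection then leads to a SAS of dimension $k$ with explicit Gaussian coefficients. This is interpreted in [1] as a logarithmic reduction of dimension that preserves approximation by linear readouts.

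The error bounds in [1, Theorem III.8] do not decide whether that interpretation is correct. They contain a factor $\epsilon N$ or $\epsilon^{1/2}N^{3/4}$, with $\epsilon$ at least of order $(\log N/k)^{1/2}$. Nor does a dimension count, such as the capacity bound in [5], settle the matter for any particular filter. A delay line recalls the input at lag $l$ with only $l+1$ states.

Several neighboring questions have been studied. Upper bounds for random echo state networks appear in [6]. Wide randomized signatures converge to signature kernels [7], [8], and [9] treats regression on Gaussian projections of a signature computed beforehand. For independent random features, the mean-square error is related to that of a regularized kernel method [10], [11]. The coordinates of a reservoir are not independent features, because the same matrices act at every time step.

Concerning memory, generic linear reservoirs have maximal memory capacity [12], while that of nonlinear echo state networks depends on the input scale [13]. Short memory has also been found in randomly connected networks of model neurons [14]. A logarithmic hidden dimension is obtained in [15] for signature reconstruction, using nonlinear vector fields and the flow from all initial conditions. We are not aware of an earlier uniform-norm lower bound for an individual filter and the reservoir of [1], or of a proof that a single state of this reservoir determines order $k$ past inputs.

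In this paper we prove both. First, we show that the reservoir is a JL map on the convex hull of the signatures, down to a scale $r_k$ that is a negative power of $k$. Second, we show that readout weights of size $R$ force an error of about $r_kR$, whatever the target. Together these facts give the error of the best linear readout for each filter. Finally, we prove a small-ball estimate strong enough to compare all pairs of input histories at once. It shows that polynomial readouts reach lags of order $k$.

The outcome is that *the Gaussian reservoir stores order $k$ past inputs, but a linear readout can retrieve only $(1+o(1))(\log k)/h$ of them.*

## II. Gaussian state-affine reservoirs and their signatures

Fix $M>0$, an integer $p\ge1$, and $\delta_0\in(0,1)$. Put $q=p+1$ and $\widetilde M=\sum_{j=0}^pM^j$. The letters $c,C$ denote positive constants that depend only on $M,p,\delta_0$ and may change between occurrences. We take $k\ge3$.

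The input space $K_M=[-M,M]^{\mathbb Z_-}$ carries the product topology. A causal, time-invariant fading memory filter with scalar output is identified with a functional $F\in C(K_M)$. We write $\|F\|_\infty$ for the uniform norm and $|\cdot|$ for Euclidean norms. The symbol $\|\cdot\|$ denotes operator norms and the total variation of measures. The sequence $\mathbf d_l$ equals one at time $-l$ and zero elsewhere.

Let $0\in I\subset\{0,\dots,p\}$, let $0<\delta\le\delta_0$, and put $\sigma=\delta/(2\widetilde M)$. Let $G_0,\dots,G_p\in\mathbb R^{k\times k}$ and $B=(b_j)_{j\in I}\in\mathbb R^{k\times I}$ have independent ${\rm N}(0,1/k)$ entries. The reservoir is
$$
x_t=A(z_t)x_{t-1}+b(z_t),\qquad A(\zeta)=\sigma\sum_{j=0}^p\zeta^jG_j,\qquad b(\zeta)=\sum_{j\in I}\zeta^jb_j. \tag{1}
$$
This is the law prescribed in [1, Theorems III.7 and III.8]. Our constants do not depend on $\delta$, so $\delta$ may tend to zero as $k$ grows.

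Let $\Omega_0$ be the event that $\|G_j\|\le2\delta_0^{-1/2}$ and $|b_j|\le2$ for all $j$. It has probability at least $1-Ce^{-ck}$, and every statement about the reservoir state includes it. On $\Omega_0$ we have $\|A(\zeta)\|\le\rho:=\sqrt\delta$ for $|\zeta|\le M$. The state at time zero is then
$$
x(z)=\sum_{n\ge0}A(z_0)\cdots A(z_{-n+1})\,b(z_{-n}).
$$
If $x^L$ denotes the sum over $n\le L$, then
$$
|x(z)|\le C,\qquad |x(z)-x^L(z)|\le C\rho^L,\qquad |x(z)-x(z')|\le C\sum_{n\ge0}\rho^n|z_{-n}-z'_{-n}|. \tag{2}
$$

We study the errors
$$
E_k(F)=\min_{w\in\mathbb R^k}\|F-\langle w,x\rangle\|_\infty,\qquad E_k^{\rm pol}(F)=\inf_{g\text{ polynomial}}\|F-g\circ x\|_\infty .
$$
The readouts may depend on the realized reservoir, and their size is not restricted. The summable inputs used in [1] are dense in $K_M$, so restricting to them changes neither error.

### A. The signature and its random image

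Let $v(\zeta)=(1,\zeta,\dots,\zeta^p)^\top$, and let $v_I(\zeta)$ consist of its entries indexed by $I$. Consider the Hilbert space $\mathcal T=\bigoplus_{n\ge0}(\mathbb R^q)^{\otimes n}\otimes\mathbb R^I$, whose $n$th summand we call *level* $n$. The *signature* of $z$ is
$$
s(z)=\sum_{n\ge0}\sigma^n\,v(z_0)\otimes\cdots\otimes v(z_{-n+1})\otimes v_I(z_{-n}).
$$
Its truncation $s^L$ to levels $n\le L$ satisfies $|s-s^L|\le C\rho^L$. On tensors with finitely many levels, define a linear map $X$ by
$$
X(e_{j_1}\otimes\cdots\otimes e_{j_n}\otimes e_j)=G_{j_1}\cdots G_{j_n}b_j .
$$
Then $x^L=Xs^L$.

Each tensor decomposes orthogonally as $\theta=\theta^{(0)}+\sum_{j=0}^pe_j\otimes\partial_j\theta$, where $\theta^{(0)}$ has level zero. We call a subspace *invariant* if it involves finitely many levels and every $\partial_j$ maps it into itself.

Let $S$ delete the most recent input. For $L\ge1$ we have $\partial_js^L(z)=\sigma z_0^js^{L-1}(Sz)$. Hence
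$$
\mathcal M^L(z):={\rm span}\{s^{L-n}(S^nz):0\le n\le L\} \tag{3}
$$
is invariant and has dimension at most $L+1$.

**Lemma II.1.** *Let $\mathcal M$ be a deterministic invariant subspace of dimension at most $d$, where $d\ge1$ is an integer.*

**(i)** *Suppose that $\mathcal M$ involves only levels $n\le L$, with $L\ge1$, and that $q(d+1)\le k/(64L^2)$. With probability at least $1-2e^{-k/(128L^2)}$,*
$$
\tfrac12|\theta|\le|X\theta|\le2|\theta|\qquad\text{for all }\theta\in\mathcal M .
$$

**(ii)** *For each $\tau_0>0$ there is $C_*=C_*(\tau_0,p)$ with the following property. Let $\tau\ge\tau_0$ and $d\le k/C_*$. With probability at least $1-2e^{-\tau kd/C_*}$, for all $n$ and all $\theta\in\mathcal M$, each level-$n$ coordinate of $\theta$ has modulus at most $C_*^{n+1}e^{\tau d}|X\theta|$.*

### B. An exponent from optimal design

For a probability measure $\mu$ on $[-M,M]$, let $\Sigma(\mu)=\int vv^\top d\mu$ be its moment matrix.

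**Lemma II.2.** *There is a unique $\beta\in(0,1/2)$ such that*
$$
\max_\mu\ {\rm tr}\big[(\sigma^2\Sigma(\mu))^\beta\big]=1. \tag{4}
$$
*Let $\mu$ be a maximizer. The eigenvalues $\lambda_1,\dots,\lambda_q$ of $\Sigma(\mu)$ lie in $[c,C]$. Let $o_1,\dots,o_q$ be corresponding orthonormal eigenvectors, and put*
$$
a_i=\sigma^2\lambda_i,\qquad \pi_i=a_i^\beta,\qquad \varphi_i=\lambda_i^{-1/2}\langle o_i,v\rangle .
$$
*The $\varphi_i$ are orthonormal in $L^2(\mu)$. The $\pi_i$ lie in $[c,1-c]$ and sum to one, and*
$$
\sum_i\pi_i\varphi_i(\zeta)^2\le1\qquad\text{for all }\zeta\in[-M,M]. \tag{5}
$$
*The number $h:=\beta\log\sigma^{-2}$ lies in $[c,C]$ and tends to $\log(p+1)$ as $\delta\to0$.*

Inequality (5) is an instance of Kiefer's equivalence theorem [16]. The scale that governs linear readouts is
$$
r_k:=k^{-1/(2\beta)}=\sigma^{(\log k)/h}.
$$

*Remark II.3.* For $p=1$, concavity gives ${\rm tr}\,\Sigma^\beta\le\Sigma_{00}^\beta+\Sigma_{11}^\beta\le1+M^{2\beta}$. Equality holds for equal masses at $\pm M$. Thus $h=\log(1+M^{2\beta})$. If also $M=1$, then $h=\log2$ for every $\delta$.

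## III. Linear readouts

In this section $\Lambda_k$ stands for $(\log k)^{C/\beta}$ with a suitable constant $C$. For fixed $\delta$, it is a power of $\log k$.

### A. Two geometric properties of the reservoir

By duality, uniform approximation by linear readouts is governed by signed mixtures of inputs. The JL property that we need therefore concerns the symmetric convex hull of the signatures.

**Proposition III.1.** *With probability at least $1-Ce^{-\sqrt k}$, every signed measure $\nu$ on $K_M$ with $\|\nu\|\le1$ satisfies*
$$
\Big|\int x\,d\nu\Big|\le2\Big|\int s\,d\nu\Big|+\Lambda_kr_k,\qquad
\Big|\int s\,d\nu\Big|\le2\Big|\int x\,d\nu\Big|+\Lambda_kr_k .
$$

Old inputs have a small effect on the state. This alone gives no lower bound, since a noiseless state can be amplified by large weights. The next result shows that such amplification always produces an error.

**Proposition III.2.** *For each $F\in C(K_M)$, with probability at least $1-Ce^{-\sqrt k}$,*
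$$
\|F-\langle w,x\rangle\|_\infty\ge\Lambda_k^{-1}r_k|w|\qquad\text{for all }w\in\mathbb R^k .
$$

For $F=0$, this says that the symmetric convex hull of the reachable states contains a ball of radius $r_k/\Lambda_k$. For independent Gaussian vectors, the analogous statement is the quotient property used in compressed sensing [17].

### B. The approximation theorem

Let $\mathcal P$ be the space of polynomials $P=\sum_\alpha c_\alpha z_0^{\alpha_0}z_{-1}^{\alpha_1}\cdots$ in finitely many inputs, of degree at most $p$ in each. The *lag* of a monomial is the largest $n$ with $\alpha_n\ne0$, and constants have lag zero. Let $\mathcal P_l$ be spanned by the monomials in $\mathcal P$ of lag at most $l$. This is the $N$-dimensional space of linear readouts of the SigSAS in [1]. Define
$$
|P|^2=\sum_\alpha c_\alpha^2,\qquad \|P\|_\sigma^2=\sum_\alpha\sigma^{-2\,{\rm lag}(\alpha)}c_\alpha^2,
$$
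and the deterministic regularized error
$$
\mathcal R(F,r)=\inf_{P\in\mathcal P}\big\{\|F-P\|_\infty+r\|P\|_\sigma\big\}.
$$

**Theorem III.3.**

**(i)** *With probability at least $1-Ce^{-\sqrt k}$, all $F\in C(K_M)$ satisfy*
$$
E_k(F)\le\mathcal R(F,\Lambda_kr_k)\le\Lambda_k\mathcal R(F,r_k).
$$

**(ii)** *For each $F\in C(K_M)$, with probability at least $1-Ce^{-\sqrt k}$,*
$$
E_k(F)\ge\Lambda_k^{-1}\mathcal R(F,r_k).
$$

In (ii) the target must be chosen before the reservoir, since a coordinate of $x$ has zero error. The following statement holds for all targets at once.

**Theorem III.4 (Memory threshold).** *With probability at least $1-Ce^{-\sqrt k}$, the following hold for every $l\ge0$.*

**(i)** *Every $P\in\mathcal P_l$ satisfies*
$$
E_k(P)\le|P|\left(\frac{e^{hl}(\log k)^C}{k}\right)^{1/(2\beta)}.
$$

**(ii)** *If $e^{hl}\ge k(\log k)^C$, every $F\in C(K_M)$ satisfies*
$$
E_k(F)\ge\frac12\max_{|\zeta|,|\zeta'|\le M}|F(\zeta\mathbf d_l)-F(\zeta'\mathbf d_l)|-\frac{\|F\|_\infty}{\log k}.
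$$

*In particular, the error for the delay $F(z)=z_{-l}$ passes from $o(1)$ to $M-o(1)$ within the window*
$$
l=\frac{\log k}{h}+O(\log\log k).
$$

*Remark III.5.* The zero readout has error $M$ on the delay, so beyond this window training gains asymptotically nothing. The critical dimension for lag $l$ is
$$
k=e^{hl}l^{O(1)}=N^{\gamma+o(1)},\qquad \gamma=\frac{h}{\log(p+1)}\ge c .
$$
The delay satisfies the hypotheses of [1, Theorem III.8]. Hence no sharpening of that theorem can give a small error with $k=O(\log N)$, for fixed $M,p$ and any choice of $\delta\le\delta_0$. We have $\gamma\to1$ as $\delta\to0$, and $\gamma=1$ when $p=M=1$. In those cases, recalling one input takes $N^{1+o(1)}$ random states.

**Corollary III.6 (Rates).** *Fix $\delta$ and $F$. The following hold with probability tending to one as $k\to\infty$.*

**(i)** *If $F\ne0$, then $E_k(F)\ge k^{-1/(2\beta)-o(1)}$. If also $F\in\mathcal P$, then $E_k(F)=k^{-1/(2\beta)+o(1)}$.*

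**(ii)** *If $F(z)=\sum_{n\ge0}\vartheta^nz_{-n}$ with $\sigma<\vartheta<1$, then $E_k(F)=k^{-\log(1/\vartheta)/h+o(1)}$.*

Since $\beta<1/2$, polynomials in $\mathcal P$ are approximated faster than $1/k$, whereas the JL distortion in [1] decays only like $k^{-1/2}$. The filter in (ii) has a linear realization with one state, yet its exponent tends to zero as $\vartheta\to1$.

## IV. Polynomial readouts

We now show that the inputs beyond the threshold are still encoded in the state. For $F\in C(K_M)$, let
$$
\omega_F(l,\varepsilon)=\sup\{|F(z)-F(z')|:\ |z_{-n}-z'_{-n}|\le\varepsilon\text{ for all }0\le n\le l\}.
$$
Fading memory means that this modulus tends to zero as $l\to\infty$ and $\varepsilon\to0$.

**Theorem IV.1.** *With probability at least $1-Ce^{-ck}$, all $z,z'\in K_M$ satisfy*
$$
\max_{0\le n\le ck}|z_{-n}-z'_{-n}|\le\delta^{-k}|x(z)-x(z')|+\delta^{ck}. \tag{6}
$$
*On this event, every $F\in C(K_M)$ satisfies*
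$$
E_k^{\rm pol}(F)\le\tfrac12\,\omega_F(ck,\delta^{ck}).
$$
*In particular, let $0<\varepsilon<1$ and $N=(p+1)^{l+1}$. If $k\ge C\log(N/\varepsilon)$, then $E_k^{\rm pol}(P)\le\varepsilon|P|$ for all $P\in\mathcal P_l$.*

*Remark IV.2.* The order $\log N$ is optimal, by the standard argument for nonlinear widths [18]. Let $x:K_M\to\mathbb R^k$ be any continuous map. Restrict it to the boundary of the cube of inputs supported on lags $0,\dots,k$. The Borsuk–Ulam theorem gives a point there with $x(z)=x(-z)$. Some $n\le k$ has $|z_{-n}|=M$, so every readout has error at least $M$ on that delay.

*Remark IV.3.* Theorem IV.1 gives no bound on the degree of the readout. Some ill-conditioning is unavoidable. By (2), a readout that recalls lag $l$ with error at most $M/2$ has Lipschitz constant at least $c\rho^{-l}$.

## V. Conclusion

For fixed $M$ and $p$, uniform approximation by the Gaussian reservoir of [1] has the following features, with high probability.

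- A linear readout achieves the error of a Volterra approximation that penalizes coefficients at lag $l$ with weight $r_k\sigma^{-l}$. For fixed $\delta$, this is exact up to a power of $\log k$.
- The resulting memory is $(\log k)/h+O(\log\log k)$. The required dimension is a positive power of $N$, even for one delay.
- Polynomial readouts extend the memory to order $k$ and attain the logarithmic dimension proposed in [1].

We have not determined the exact logarithmic factors, or the memory available to readouts of a fixed degree greater than one.

## Appendix

We may assume throughout that $k$ exceeds a large constant, by enlarging $C$ in the probability bounds. We use two standard facts.

**Singular values** [19, Corollary 5.35]. Let a matrix of size $n_1\times n_2$, with $n_1\ge n_2$, have independent ${\rm N}(0,1/k)$ entries. With probability at least $1-2e^{-k\eta^2/2}$, its singular values lie in
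$$
\left[\frac{\sqrt{n_1}-\sqrt{n_2}}{\sqrt k}-\eta,\ \frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt k}+\eta\right]. \tag{7}
$$

**Gaussian conditioning**, as used for example in [20], [21]. Start by revealing $B$. Call an object *known* if it is a measurable function of the data revealed so far. A *query* at a known vector $y$ reveals $G_0y,\dots,G_py$.

Let $D$ be the span of the query vectors, and write $\Pi_V$ for the orthogonal projection onto a subspace $V$. Given the revealed data, the matrices $G_j\Pi_{D^\perp}$ are jointly distributed as $G'_j\Pi_{D^\perp}$, with fresh independent copies $G'_j$. This follows by induction on the queries, since the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

We never condition on $\Omega_0$ or on other favorable events. Their failure probabilities are added at the end of each proof.

### A. Proof of Lemma II.1

Let $d'=\dim\mathcal M$. Each $\partial_j$ lowers the highest level of a tensor. Refining the filtration by highest level therefore gives a flag
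$$
0=\mathcal M_0\subset\cdots\subset\mathcal M_{d'}=\mathcal M,\qquad \dim\mathcal M_i=i,\qquad \partial_j\mathcal M_i\subset\mathcal M_{i-1}.
$$

We construct orthonormal query vectors $y_1,\dots,y_{d'}$ such that $y_1,\dots,y_i$ span $X\mathcal M_i$. Suppose that $y_1,\dots,y_{i-1}$ have been queried. The columns of $B$ and the answers are independent ${\rm N}(0,k^{-1}{\rm Id})$ vectors. There are at most $k$ of them, so they are almost surely linearly independent. For $\theta\in\mathcal M_i$,
$$
X\theta=B\theta^{(0)}+\sum_jG_jX\partial_j\theta .
$$
Thus $X\theta$ is known. It vanishes only if $\theta^{(0)}$ and all $X\partial_j\theta$ vanish, which by induction forces $\theta=0$. Gram–Schmidt now gives a known vector $y_i$.

Put $Y=(y_1,\dots,y_{d'})$ and $\Gamma=(B\,|\,G_0Y\,|\cdots|\,G_pY)$. We have shown that $\Gamma$ has independent ${\rm N}(0,1/k)$ entries and that
$$
X\theta=\Gamma\big(\theta^{(0)},\,Y^\top X\partial_0\theta,\dots,Y^\top X\partial_p\theta\big),\qquad\theta\in\mathcal M. \tag{8}
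$$

**(i)** Apply (7) with $\eta=1/(8L)$. With the stated probability, the singular values of $\Gamma$ lie between $\alpha_\pm=1\pm1/(4L)$. Then $|X\theta|^2$ lies between the two numbers
$$
\alpha_\pm^2\Big(|\theta^{(0)}|^2+\sum_j|X\partial_j\theta|^2\Big).
$$
Induction on the highest level gives $\alpha_-^{L+1}|\theta|\le|X\theta|\le\alpha_+^{L+1}|\theta|$, which proves (i).

**(ii)** At the required probability, $\Gamma$ may have an exponentially small singular value, and the preceding argument would pay for it at every level. We use the flag to pay for it only once.

Append independent Gaussian columns to $\Gamma$ so that it has exactly $d_1=2qd$ columns. Let $Z=\Gamma^+Y$, where $^+$ denotes the pseudoinverse. Let $Z_B,Z_0,\dots,Z_p$ be the row blocks of $Z$ that correspond to the original blocks of $\Gamma$. For $\omega=Y^\top X\theta$, equation (8) says that
$$
\theta^{(0)}=Z_B\omega,\qquad Y^\top X\partial_j\theta=Z_j\omega. \tag{9}
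$$
Give the rows of $Z_B$ the index $0$, and the $i$th row of each $Z_j$ the index $i$. By the flag property, a row of index $i$ vanishes in columns $1,\dots,i$.

Choose $\varepsilon\in(0,1)$ with $q\varepsilon^2+\varepsilon\le\tau_0/2$. Write ${\rm Id}+\varepsilon^2Z^\top Z=U^\top U$, with $U$ upper triangular and with positive diagonal. Both $U^{-1}$ and $\varepsilon ZU^{-1}$ are contractions. A row of index $i$ of $\varepsilon ZU^{-1}$ still vanishes in columns $1,\dots,i$.

Let $U_{(i,i']}$ be the diagonal block of $U$ on the indices $i+1,\dots,i'$. Its inverse is a block of $U^{-1}$, so all its singular values are at least one. Its norm is therefore at most its determinant. Since $\varepsilon Z=(\varepsilon ZU^{-1})U$, an entry of $Z$ in a row of index $i$ and a column $i'>i$ has modulus at most
$$
\varepsilon^{-1}\|U_{(i,i']}\|\le\varepsilon^{-1}\prod_{i<j\le i'}U_{jj}. \tag{10}
$$

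By (9), a level-$n$ coordinate of $\theta$ is an entry of some $Z_BZ_{j_n}\cdots Z_{j_1}\omega$. This entry is a sum over paths $0<i_0<\cdots<i_n\le d'$. Along a path the intervals in (10) are disjoint, and every $U_{jj}\ge1$. The coordinate therefore has modulus at most
$$
\binom d{n+1}\varepsilon^{-(n+1)}\det U\,|\omega|\le\varepsilon^{-2(n+1)}e^{\varepsilon d}\det U\,|X\theta|. \tag{11}
$$

It remains to bound $\det U$. Put $H=\Gamma^\top\Gamma$. Since $ZZ^\top\le H^{-1}$, the arithmetic–geometric mean inequality gives
$$
(\det U)^2\le\det({\rm Id}+\varepsilon^2H^{-1})\le\frac{({\rm tr}\,H/d_1+\varepsilon^2)^{d_1}}{\det H}.
$$
Let $\tau'=\tau/(4q)$. The variable $k\,{\rm tr}\,H$ has the $\chi^2_{kd_1}$ law, so Chernoff's bound gives
$$
\mathbb P({\rm tr}\,H>d_1e^{\tau'})\le e^{-kd_1\tau'^2/4}.
$$

By Gram–Schmidt, $\det H$ is a product of independent variables $\chi^2_{k-i}/k$, for $0\le i<d_1$. Choose $a\in(0,1/8)$ with $-\log(1-3a)\le\tau_0/(8q)$. Take $C_*$ so large that $d_1+2\le ak$. Euler's Gamma function $\Gamma_{\rm E}$ satisfies $\Gamma_{\rm E}(y+t)\ge(y-1)^t\Gamma_{\rm E}(y)$ for $y>1$ and $t>0$. Hence
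$$
\mathbb E(\chi^2_{k-i}/k)^{-ak}=\Big(\frac k2\Big)^{ak}\frac{\Gamma_{\rm E}((k-i)/2-ak)}{\Gamma_{\rm E}((k-i)/2)}\le(1-3a)^{-ak}.
$$
Markov's inequality yields $\mathbb P(\det H<e^{-\tau'd_1})\le e^{-akd_1\tau'/2}$.

For large $C_*$, both failure probabilities are at most $e^{-\tau kd/C_*}$. Outside these two events, $\det U\le e^{(\tau/2+q\varepsilon^2)d}$. Substitution in (11) proves (ii). ∎

### B. Proof of Lemma II.2

The moment matrices form a compact set of nonzero matrices, and the eigenvalues of $\sigma^2\Sigma(\mu)$ lie in $[0,1)$. The left side of (4) is thus continuous and strictly decreasing in $\beta>0$. It tends to $q\ge2$ as $\beta\to0$, because nonsingular moment matrices exist. At $\beta=1/2$ it is at most $\max_\mu\sigma\sum_j\Sigma_{jj}^{1/2}\le\delta/2$. This gives existence and uniqueness.

A maximizing matrix $\Sigma$ is nonsingular. Otherwise, mixing in a nonsingular moment matrix with weight $\varepsilon$ would give a value of ${\rm tr}\,\Sigma^\beta$ of at least $(1-\varepsilon)^\beta{\rm tr}\,\Sigma^\beta+(c\varepsilon)^\beta$. For small $\varepsilon$ this is an improvement.

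Differentiating toward the point mass at $\zeta$ now gives
$$
v(\zeta)^\top\Sigma^{\beta-1}v(\zeta)\le{\rm tr}\,\Sigma^\beta=\sigma^{-2\beta},
$$
which is (5).

Clearly $\lambda_i\le\widetilde M^2$. The last display thus gives $\lambda_i^{\beta-1}\max_\zeta\langle o_i,v(\zeta)\rangle^2\le C$. The maximum is at least $c$, by equivalence of norms on polynomials of degree at most $p$. Since $\beta<1/2$, it follows that $\lambda_i\ge c$.

Finally, $\pi_i=\lambda_i^\beta/\sum_j\lambda_j^\beta$ and $e^h=\sum_i\lambda_i^\beta$. Also $\max_i\lambda_i\ge\Sigma_{00}=1$. These facts give the bounds on $\pi_i$ and $h$. As $\delta\to0$, we have $\beta=h/\log\sigma^{-2}\to0$, so $e^h\to q$. Orthonormality of the $\varphi_i$ is immediate from their definition. ∎

### C. Proof of Proposition III.1

We first fix notation for Appendices C–F. Write $\alpha\lessapprox\alpha'$ if $\alpha\le(\log k)^{C/\beta}\alpha'$. In particular, $\sigma^{-1}=e^{h/(2\beta)}\lessapprox1$.

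Put $\widehat G_i=\sum_j(o_i)_jG_j$. Then
$$
\sigma v=\sum_i\sqrt{a_i}\,\varphi_io_i,\qquad A=\sum_i\sqrt{a_i}\,\varphi_i\widehat G_i .
$$
For a word $u=u_1\cdots u_n$ in the letters $1,\dots,q$, let $a_u$, $\pi_u$, and $\widehat G_u$ be the corresponding products. Put
$$
o_u=o_{u_1}\otimes\cdots\otimes o_{u_n},\qquad \varphi_u(z)=\varphi_{u_1}(z_0)\cdots\varphi_{u_n}(z_{-n+1}).
$$

Words with $\pi_u\ge1/k$ have length at most $C_1\log k$. On $\Omega_0$, the sum of $\|\widehat G_u\|$ over these words is at most $k^{C_2}$. Since $\rho\le\sigma^c$, we can choose $L=\lceil C_0\log k\rceil$, with $C_0\ge C_1$, such that
$$
\rho^L\le\min\{r_k^2,\ \sigma k^{-C_2-2}\}. \tag{12}
$$

Set $m=\lfloor k/L^5\rfloor$ and $\mathcal W=\{u:\pi_u\ge1/m\}$. This set is a $q$-ary tree of the kind used in Tunstall coding [22]. It has $(q-1)|\mathcal W|+1$ outer leaves, whose weights sum to one and lie in $[c/m,1/m)$. Therefore
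$$
m/q\le|\mathcal W|\le Cm .
$$

*Step 1: the tail of the signature.* The subspace $\mathcal H=\bigoplus_{u\in\mathcal W}o_u\otimes\mathbb R^I$ is invariant. Define
$$
g(z)=\Pi_{\mathcal H^\perp}s^L(z)=\sum_{u\notin\mathcal W,\ |u|\le L}\sqrt{a_u}\,\varphi_u(z)\,o_u\otimes v_I(z_{-|u|}).
$$
For $u\notin\mathcal W$ we have $a_u\le m^{1-1/\beta}\pi_u$. Applying (5) at each level gives
$$
R^2:=\sup_z|g(z)|^2\le CLm^{1-1/\beta},\qquad\text{so}\qquad R/\sqrt m\lessapprox r_k. \tag{13}
$$

The sum defining $g$ has at most $C^L$ terms, each with $\sqrt{a_u}\le m^{-1/(2\beta)}$. On $\Omega_0$, both $g$ and $Xg$ are therefore Lipschitz for the uniform norm on inputs, with constant $C^Lm^{-1/(2\beta)}$. Choose a deterministic grid in the coordinates $z_0,\dots,z_{-L}$, with at most $e^{CL^2}$ points, so fine that rounding $z$ to a grid point $\hat z$ changes $g$ and $Xg$ by at most $m^{-1/(2\beta)}$.

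*Step 2: sparse mixtures.* For grid points $z^1,\dots,z^m$, consider $\mathcal H+\sum_i\mathcal M^L(z^i)$. This invariant subspace contains every $g(z^i)$ and has dimension at most $CmL\le Ck/L^4$. By Lemma II.1(i), $X$ distorts norms by at most a factor of two on all these subspaces, except with probability
$$
2\exp\big(CmL^2-k/(128L^2)\big)\le e^{-\sqrt k}.
$$

*Step 3: arbitrary mixtures.* We use Maurey's sampling argument [23], in the manner of the transfer principle in [24]. By scaling, assume that $\|\nu\|=1$. Draw $z^1,\dots,z^m$ independently from $|\nu|$, and let $\epsilon_i=(d\nu/d|\nu|)(z^i)$. Put
$$
\hat\theta=\Pi_{\mathcal H}\int s^Ld\nu+\frac1m\sum_i\epsilon_ig(\hat z^i),\qquad\theta=\mathbb E\hat\theta,
$$
where the expectation concerns only this sampling. Step 2 and independence give
$$
|X\theta|^2\le\mathbb E|X\hat\theta|^2\le4\,\mathbb E|\hat\theta|^2\le4|\theta|^2+4R^2/m,
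$$
$$
|\theta|^2\le\mathbb E|\hat\theta|^2\le4\,\mathbb E|X\hat\theta|^2\le4|X\theta|^2+16R^2/m .
$$
The vectors $\theta$ and $X\theta$ differ from $\int s\,d\nu$ and $\int x\,d\nu$ by at most $m^{-1/(2\beta)}+C\rho^L\lessapprox r_k$. Together with (13), this proves the proposition. ∎

### D. Proof of Proposition III.2

Let $\mathfrak M$ be the space of signed measures on $K_M$ with total mass zero, and put $\Theta\nu=\int x\,d\nu$. We construct a known approximate right inverse of $\Theta$ while leaving a fixed fraction of the Gaussian matrices unrevealed.

For a signed measure $\kappa$ on $[-M,M]$, let $\kappa\otimes\nu$ be the measure in which $\kappa$ governs $z_0$ and $\nu$ governs $Sz$. For $\nu\in\mathfrak M$, this product lies in $\mathfrak M$, and (1) gives
$$
\Theta(\kappa\otimes\nu)=\Big(\int A\,d\kappa\Big)\Theta\nu. \tag{14}
$$
For $j=0,1$, fix $\kappa_j$ with $\int v\,d\kappa_j=e_j$, and define $T_j\nu=\sigma^{-1}\kappa_j\otimes\nu$. On $\mathfrak M$ we then have $\Theta T_j=G_j\Theta$ and $\|T_j\|\le C/\sigma$.

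*Step 1: an initial subspace.* Let $\nu_\varnothing$ be the point mass at $M\mathbf d_0$ minus the point mass at $0$. Put
$$
\xi=\Theta\nu_\varnothing,\qquad \eta=s^L(M\mathbf d_0)-s^L(0).
$$
Then $|\xi-X\eta|\le C\rho^L$ and $|\eta|\ge\sigma M$.

In the canonical basis, $\eta$ is supported on strings $j0\cdots0$ with $j\ne0$. Every string in the support of $o_u\otimes\eta$ thus has its last nonzero symbol at position $|u|+1$. Since the $o_u$ of a given length are orthonormal, the tensors $o_u\otimes\eta$ are mutually orthogonal over all words $u$.

Let $n_0=|\mathcal W|$ and $\mathcal V=\{iu:i\in\{1,2\},\,u\in\mathcal W\}$. This set has $2n_0$ words, all with $\pi_u\ge1/k$. For $y\in\mathbb R^{\mathcal V}$, define
$$
Hy=\sum_{u\in\mathcal V}y_u\widehat G_uX\eta,\qquad
Qy=\sum_{u\in\mathcal V}\frac{y_u}{\sqrt{a_u}}\,(\varphi_{u_1}\mu)\otimes\cdots\otimes(\varphi_{u_{|u|}}\mu)\otimes\nu_\varnothing .
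$$
Orthonormality in $L^2(\mu^{\otimes n})$, used for each length $n$, gives $\|Qy\|\le2\sqrt{L+1}\,|y|/r_k$. By (14), $\Theta Qy=\sum_uy_u\widehat G_u\xi$. Hence $\|\Theta Q-H\|\le Ck^{C_2}\rho^L$.

The tensors $o_u\otimes\eta$ for $u\in\mathcal V\cup\mathcal W$, together with $s^n(0)$ for $n\le L$, span an invariant subspace. Its dimension is at most $Cm$ and its levels are at most $2L$. Lemma II.1(i) gives
$$
|Hy|\ge\tfrac12\sigma M|y|\qquad\text{for all }y,
$$
except with probability $e^{-\sqrt k}$.

Query successively $x^n(0)$ for $0\le n<L$. This makes $X\eta$ known. Then query $\widehat G_uX\eta$ for $u\in\mathcal W$, in order of length. Now $H$ is known, and so are $W={\rm range}\,H$ and $J=QH^{-1}:W\to\mathfrak M$. With $n=n_0$, we have
$$
\dim W=2n,\qquad\dim D\le n+L. \tag{15}
$$
Moreover $\|J\|\lessapprox1/r_k$. By (12), the map $\Delta=\Theta J-{\rm Id}_W$ has norm at most $1/k$. Here and below, the construction stops and is counted as a failure if a required rank condition fails. That event is determined by the revealed data.

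*Step 2: enlarging the subspace.* Suppose that (15) holds with $n\ge n_0\ge2L$, and let $f\le n/2$. Since $\dim(W\cap D^\perp)\ge n-L\ge f$, we can choose a known $f$-dimensional subspace $V\subset W\cap D^\perp$. Query a basis of $V$. Given the earlier data, the map
$$
\Phi:V\oplus V\to W^\perp,\qquad\Phi(y_0,y_1)=\Pi_{W^\perp}(G_0y_0+G_1y_1),
$$
is a $(k-2n)\times2f$ matrix with independent ${\rm N}(0,1/k)$ entries.

Put $W'=W\oplus{\rm range}\,\Phi$. For $y\in W'$, let $(y_0,y_1)=\Phi^+\Pi_{W^\perp}y$. Then $y_2:=y-G_0y_0-G_1y_1$ lies in $W$. Define the known map
$$
J'y=T_0Jy_0+T_1Jy_1+Jy_2 .
$$
Its error is
$$
\Delta'y:=\Theta J'y-y=G_0\Delta y_0+G_1\Delta y_1+\Delta y_2 .
$$
If $\|\Phi^+\|\le20$, then on $\Omega_0$ we have $\|J'\|\le(C/\sigma)\|J\|$ and $\|\Delta'\|\le C\|\Delta\|$.

Let $n_*=\lfloor2k/5\rfloor$. While $n<n_*$, take $f=\min\{\lfloor n/2\rfloor,n_*-n\}$. Then $k-2n-2f\ge k/5$, so
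$$
\sqrt{k-2n}-\sqrt{2f}\ge\sqrt k/10 .
$$
By (7), $\Phi$ is injective and $\|\Phi^+\|\le20$, except with probability $2e^{-k/800}$. In that case (15) holds with $n+f$ in place of $n$. Since $n_0\ge ck/L^5$, we reach $n_*$ after $O(\log\log k)$ steps.

Take one more step with $f=\lfloor n_*/2\rfloor$. Now $\Phi$ has $k/5+O(1)$ rows and $2k/5+O(1)$ columns. By (7) for its transpose, it is surjective with $\|\Phi^+\|\le20$, except with the same probability. We obtain a known linear map $J:\mathbb R^k\to\mathfrak M$ with
$$
\|J\|\lessapprox1/r_k,\qquad\|\Delta\|\le(\log k)^C/k,\qquad\dim D\le3k/5+L. \tag{16}
$$

*Step 3: using the remaining randomness.* Define known vectors $f_0,f_1\in\mathbb R^k$ by
$$
\langle f_0,y\rangle=\int F\,d(Jy),\qquad\langle f_1,y\rangle=\int F\,d(T_0Jy).
$$
Given the revealed data, $\Pi_{D^\perp}(G_0^\top f_0-f_1)$ is Gaussian with covariance $k^{-1}|f_0|^2\Pi_{D^\perp}$. Removing the direction of its mean leaves at least $k/3$ dimensions. The lower tail of the chi-square law therefore gives
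$$
|G_0^\top f_0-f_1|\ge|f_0|/2, \tag{17}
$$
except with probability $e^{-ck}$.

Now let $w$ be arbitrary and put $e=\|F-\langle w,x\rangle\|_\infty$. Integrating $F-\langle w,x\rangle$ against $Jy$ and $T_0Jy$ gives
$$
|f_0-({\rm Id}+\Delta)^\top w|\le\|J\|e,\qquad|f_1-({\rm Id}+\Delta)^\top G_0^\top w|\le(C/\sigma)\|J\|e .
$$
It follows that $|G_0^\top f_0-f_1|\le C\|\Delta\||w|+(C/\sigma)\|J\|e$. Using (17), we get
$$
|w|\le|f_0|+\|\Delta\||w|+\|J\|e\le C\|\Delta\||w|+(C/\sigma)\|J\|e .
$$
By (16), the first term on the right can be absorbed. Thus $|w|\lessapprox e/r_k$. ∎

### E. Proof of Theorem III.3

Since $0\in I$, a monomial of lag $n$ occurs in $s$ at level $n+1$, with weight $\sigma^{n+1}$. Every $P\in\mathcal P$ can therefore be written as
$$
P=\langle\theta_P,s\rangle,\qquad|\theta_P|=\|P\|_\sigma/\sigma. \tag{18}
$$
Conversely, that monomial occurs at most once at each level $n'\ge n$, with weight $\sigma^{n'}$, and never at a lower level. For tensors with finitely many levels, Cauchy–Schwarz gives
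$$
\|\langle\theta,s\rangle\|_\sigma\le(1-\sigma^2)^{-1/2}|\theta|\le2|\theta|. \tag{19}
$$

**(i)** By Hahn–Banach, $E_k(F)=\int F\,d\nu$ for some $\nu$ with $\|\nu\|\le1$ and $\int x\,d\nu=0$. Proposition III.1 gives $|\int s\,d\nu|\lessapprox r_k$. For every $P\in\mathcal P$, equation (18) yields
$$
E_k(F)\le\|F-P\|_\infty+\sigma^{-1}\|P\|_\sigma\Big|\int s\,d\nu\Big| .
$$
Take the infimum over $P$.

**(ii)** The map $\mathcal R(\cdot,r_k)$ is a seminorm bounded by $\|\cdot\|_\infty$. Hahn–Banach gives a measure $\nu$ with $\int F\,d\nu=\mathcal R(F,r_k)$ and $|\int F'd\nu|\le\mathcal R(F',r_k)$ for all $F'\in C(K_M)$.

Thus $\|\nu\|\le1$, and (19) gives $|\int s\,d\nu|\le2r_k$. By Proposition III.1, $|\int x\,d\nu|\lessapprox r_k$. By Proposition III.2, an optimal readout satisfies $|w|\lessapprox E_k(F)/r_k$. Hence
$$
\mathcal R(F,r_k)\le E_k(F)+|w|\Big|\int x\,d\nu\Big|\lessapprox E_k(F).\qquad∎
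$$

### F. Proof of Theorem III.4

For $P\in\mathcal P_l$ we have $\|P\|_\sigma\le\sigma^{-l}|P|=e^{hl/(2\beta)}|P|$. Part (i) follows from Theorem III.3(i).

For (ii), put $\eta_\zeta=s^L(\zeta\mathbf d_0)-s^L(0)$. The tensors $e_0^{\otimes n}\otimes\eta_\zeta$ and $s^n(0)$, for $n\le L$ and $|\zeta|\le M$, span an invariant subspace. It has dimension at most $q(L+1)$ and levels at most $2L$, so Lemma II.1(i) applies. We have
$$
x(\zeta\mathbf d_l)-x(0)=(\sigma G_0)^l\big(x(\zeta\mathbf d_0)-x(0)\big).
$$
For $l\le L$, this vector is within $C\rho^L$ of $\sigma^lX(e_0^{\otimes l}\otimes\eta_\zeta)$. For $l>L$, its norm is at most $C\rho^L$. In both cases its norm is at most $C(\sigma^l+r_k^2)$.

An optimal readout for $F$ satisfies $\|\langle w,x\rangle\|_\infty\le2\|F\|_\infty$. Proposition III.2, applied once to the zero target, gives $|w|\lessapprox\|F\|_\infty/r_k$ for all $F$. Consequently,
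$$
|F(\zeta\mathbf d_l)-F(\zeta'\mathbf d_l)|\le2E_k(F)+(\log k)^{C/\beta}\Big((ke^{-hl})^{1/(2\beta)}+r_k\Big)\|F\|_\infty .
$$
If the constant in the hypothesis of (ii) is large enough, the last term is at most $2\|F\|_\infty/\log k$. ∎

### G. Proof of Corollary III.6

Constants in this proof may also depend on $\delta$ and $F$. By Theorem III.3, it suffices to estimate $\mathcal R(F,r_k)$.

Equation (18) gives $\|P\|_\infty\le C\|P\|_\sigma$. Hence $\mathcal R(F,r_k)\ge cr_k\|F\|_\infty$. For $F\in\mathcal P$ we also have $\mathcal R(F,r_k)\le r_k\|F\|_\sigma$. This proves (i).

For (ii), let $l=\lceil(\log k)/h\rceil$, so that $\sigma^l\le r_k\le\sigma^{l-1}$. Truncating $F$ at lag $l$ gives
$$
\mathcal R(F,r_k)\le C\vartheta^l+Cr_k(\vartheta/\sigma)^l\le C\vartheta^l .
$$
Conversely, evaluating any $P\in\mathcal P$ at $\pm M\mathbf d_l$ gives
$$
2M\vartheta^l\le2\|F-P\|_\infty+C\sigma^l\|P\|_\sigma .
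$$
Thus $\mathcal R(F,r_k)\ge c\vartheta^l$. ∎

### H. Proof of Theorem IV.1

We combine a covering with a small-ball estimate, as in embedding theorems for compact sets [25]. Lemma II.1(ii) supplies the estimate.

In this proof let $L=\lfloor c_1k\rfloor$, where $c_1<1$ is a small constant. Round the coordinates $z_0,\dots,z_{-L}$ to a grid of mesh at most $\rho^L$, and set the others to zero. Put
$$
d=2(L+1),\qquad\tau=\tfrac18\log(1/\rho)\ge\tau_0:=\tfrac1{16}\log(1/\delta_0).
$$
There are at most $e^{C\tau L^2}$ pairs of grid points, and $e^{\tau d}\le\rho^{-L/2}$.

For each such pair, apply Lemma II.1(ii) to $\mathcal M^L(z)+\mathcal M^L(z')$. If $c_1$ is small enough, the total failure probability is at most
$$
2\exp\big(C\tau L^2-\tau kd/C_*\big)\le2e^{-ck}.
$$

For $n<L$, the coordinate of $s^L(z)-s^L(z')$ along $e_0^{\otimes n}\otimes e_1\otimes e_0$ is $\sigma^{n+1}(z_{-n}-z'_{-n})$. All grid pairs therefore satisfy
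$$
|z_{-n}-z'_{-n}|\le(C/\sigma)^{n+2}\rho^{-L/2}|x^L(z)-x^L(z')|.
$$
Since $C/\sigma\le\rho^{-C'}$ for a constant $C'$, the factor on the right is at most $\rho^{-3L/4}$ when $n\le cL$. By (2), rounding and truncation change a state by at most $C\rho^L$. For arbitrary $z,z'\in K_M$ and $n\le cL$, we obtain
$$
|z_{-n}-z'_{-n}|\le\rho^{-3L/4}|x(z)-x(z')|+C\rho^{L/4}.
$$
This implies (6).

Next, put $\omega=\omega_F(ck,\delta^{ck})$. By (6), $x(z)=x(z')$ implies $|F(z)-F(z')|\le\omega$. Let $\varepsilon>0$. By compactness, $|x(z)-x(z')|$ is bounded away from zero on the pairs with $|F(z)-F(z')|\ge\omega+\varepsilon$. For large $R$, the continuous function
$$
g_R(y)=\min_{z'\in K_M}\{F(z')+R|y-x(z')|\}
$$
therefore satisfies $F-\omega-\varepsilon\le g_R\circ x\le F$. Approximate $g_R+\omega/2$ by polynomials on the compact set $x(K_M)$, and let $\varepsilon\to0$. This gives $E_k^{\rm pol}(F)\le\omega/2$.

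Finally, every $P\in\mathcal P_l$ is Lipschitz in $(z_0,\dots,z_{-l})$ with constant $C^{l+1}|P|$. If $l\le ck$, it follows that $E_k^{\rm pol}(P)\le C^{l+1}\delta_0^{ck}|P|$. This proves the last assertion. ∎
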